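\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\pt}[1]{\medskip\noindent\underline{#1}}

\begin{document}

\title{On the length and complexity of the auxiliary games of SCAR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trigger strategies in the $N$-player SCAR game ($N\geq3$) are built from zero-sum \emph{auxiliary games}. In the auxiliary game of a cop, he plays against the robber and the other $N-2$ cops. We prove that, for fixed $N$ and graphs with at most $n$ vertices, the longest optimal play of such a game of positive value lasts $\Theta(n^{N-1})$ rounds, a factor $n$ less than the number of states. The lower bound holds on cop-win graphs, for $\varepsilon=0$ and every $\gamma$, and for admissible $0<\varepsilon<\frac12$ when $\gamma$ is close enough to $1$. For $\varepsilon=0$ and $N$ part of the input, it is EXPTIME-complete to decide whether some move at a given state is optimal in all auxiliary games, again on cop-win graphs. Hence the known classification of positional trigger equilibria cannot be refined into a polynomial-time test for individual states.
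\end{abstract}

\section{Introduction}

In \cite{KK} Konstantinidis and Kehagias introduced the game of \emph{selfish cops and adversarial robber} (SCAR), a version of cops and robber (CR) \cite{NW,Qu} with $N-1$ independent cops. Payoffs are discounted by a factor $\gamma$, and the cops who miss the capture share only a fraction $\varepsilon$ of the reward. SCAR has Nash equilibria (NE) in trigger strategies, which are assembled from optimal strategies of $N$ zero-sum auxiliary games $\Gamma_N^1,\dots,\Gamma_N^N$. In \cite{KKpos} the same authors determined when such an equilibrium can be positional, that is, when \emph{every} reachable state has a move which is optimal in all auxiliary games. Their main tool is the \emph{state cop number} $c(G|s)$, which they also propose for the analysis of individual states $s$.

Here we determine how hard that analysis can be. If one cop can force the robber to be captured by \emph{somebody}, then he can do so in $2n$ rounds, where $n$ is the number of vertices. A selfish cop, however, wants to be a captor \emph{himself}. We obtain the following results.

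\begin{enumerate}
\item A cop who can force his own capture of the robber can do so in $2n^{N-1}$ rounds. For every fixed $N\geq3$ this is best possible up to a constant factor. The longest optimal play in a cop's auxiliary game of positive value has the same order of length, provided $\varepsilon=0$, or $\varepsilon<\frac12$ and $\gamma$ may be taken close to $1$ (Theorem \ref{thm:length}).

\item For $\varepsilon=0$ and $N$ part of the input, the question of \cite{KKpos}, asked at a \emph{single} state, is EXPTIME-complete. So is the question whether all pure NE end in capture (Theorem \ref{thm:hard}).
\end{enumerate}

\noindent Both lower bounds hold on cop-win graphs, where the state cop number is identically $1$.

The closest earlier results concern classic CR, in which the players choose their starting vertices. There the worst capture time is $\Theta(n)$ for one cop \cite{BGHK,Ga}. For a fixed number $k\geq2$ of cooperating cops it is $\Theta(n^{k+1})$, the order of the number of states \cite{BEUW,Ki18}. Deciding the winner is EXPTIME-complete when $k$ is part of the input \cite{GR,Ki15}. Our games have a single pursuer, and their length follows neither of the two patterns. A different game in which two agents try to meet is studied in \cite{FGT}.

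Our upper bound adapts the removal of dominated vertices from \cite{NW,Qu}. The lower bounds borrow three devices: escape routes that hold tokens in place \cite{GR,Ma,Ki15}, three cyclic layers that impose a direction of motion \cite{Ki18}, and a reduction from a game of \cite{SC}, as in \cite{Ki15}. The difference is that the tokens to be controlled now belong to the robber's side, and one cop must control all of them.

\section{Preliminaries}

The graph $G=(V,E)$ is finite, simple, undirected and connected. We write $N[u]$ for the closed neighborhood of $u$. A vertex $u$ is \emph{dominated} by $v\neq u$ if $N[u]\subseteq N[v]$. A graph is \emph{cop-win}, i.e., has cop number $c(G)=1$, iff it can be reduced to one vertex by repeatedly deleting a dominated vertex \cite{NW,Qu}.

The rules are those of \cite{KK,KKpos}. Let $N\geq3$. The tokens $C_1,\dots,C_{N-1},R$ move in this cyclic order, one per \emph{turn}. A token may follow an edge or stay in place. A \emph{round} consists of $N$ turns. A state lists the locations of the tokens and the token to move, so there are $N|V|^N$ states. The game ends when $R$ first shares a vertex with some cops, the \emph{captors}. Initial states are prescribed and are noncapture states.

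Let $\gamma\in(0,1)$ and $\varepsilon\in[0,\frac1{N-1}]$. If there are $K\leq N-2$ captors, each of them has \emph{share} $\frac{1-\varepsilon}{K}$ and each other cop has share $\frac{\varepsilon}{N-K-1}$. If $K=N-1$, all shares are $\frac1{N-1}$. In the SCAR game $\Gamma_N(G|s_0,\gamma,\varepsilon)$, a capture at turn $t$ pays each cop $\gamma^t$ times his share and pays the robber $-\gamma^t$. Without capture all payoffs are zero.

In the auxiliary game $\Gamma_N^i(G|s_0,\gamma,\varepsilon)$, one player moves the $i$-th token and maximizes its payoff. His opponent moves all the other tokens and minimizes that payoff. This is a finite discounted game of perfect information, so it has a value $v_i(s_0)$ and pure positional optimal strategies \cite{FV}. A move from $s$ to $s'$ is \emph{optimal} in $\Gamma_N^i$ if $v_i(s)=\gamma v_i(s')$; for $i=N$ it is called \emph{CR-optimal}. An \emph{optimal play} $s_0,s_1,\dots$ is one generated by two pure optimal strategies. Up to the capture it satisfies
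\begin{equation}
v_i(s_t)=\gamma^{-t}v_i(s_0), \label{eq:opt}
\end{equation}
since otherwise one player would gain by changing his strategy at $s_t$.

The state cop number $c(G|s)$ is the least number of cops who can force a capture from $s$, whatever all the other tokens do. The captors need not be among these cops.

From now on we fix any $m\in\{1,\dots,N-1\}$ and put $k=N-2$. The $k$ cops other than $C_m$ are \emph{accomplices}; together with $R$ they form the \emph{team}. The accomplice $C_i$ is \emph{early} if $i<m$ and \emph{late} if $i>m$. A \emph{team move} consists of the $N-1$ turns between two moves of $C_m$. In it the late accomplices move first, then $R$, then the early accomplices.

\begin{definition}
For $1\leq j\leq N-1$, a \emph{$j$-capture} is a capture with at most $j$ captors, one of whom is $C_m$. An \emph{$N$-capture} is any capture. A $1$-capture is also called \emph{pure}, and an $(N-1)$-capture is called an \emph{own capture}. A \emph{surrender} is a capture whose only captor is an accomplice.
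\end{definition}

As in every finite reachability game, either $C_m$ can force a $j$-capture within a bounded number of turns, or the team can prevent it forever. In particular, for $\varepsilon=0$ we have $v_m(s)>0$ iff $C_m$ can force an own capture from $s$.

\section{Analysis}

Section \ref{sec:upper} proves the upper bounds, which hold on all graphs. Section \ref{sec:lower} constructs cop-win graphs that match them. Section \ref{sec:hard} applies the same construction to complexity.

\subsection{Case: arbitrary $G$ (upper bounds)\label{sec:upper}}

We begin with a one-cop game on a finite undirected graph $X$ whose vertices carry a \emph{preorder} $\preceq$, i.e., a reflexive and transitive relation. The evader is at $x$ and moves first. The pursuer is at $y$ and must keep $x\preceq y$ after each of his moves. The positions from which he wins within $t$ moves form the sets
\begin{align*}
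W_0&=\{(x,x):x\in X\},\\
W_{t+1}&=W_0\cup\{(x,y):x\preceq y\text{ and }\forall x'\in N[x]\ \exists y'\in N[y]:(x',y')\in W_t\}.
\end{align*}
These sets increase with $t$. Let $W$ be their union.

\begin{lemma}
\label{lem:fold}For every preorder, $W=W_{2|X|-2}$.
\end{lemma}

\begin{proof}
We use induction on $|X|$. If $W_1=W_0$, then $W=W_0$; this covers $|X|=1$. Otherwise there are $u\neq v$ with $u\preceq v$ and $N[u]\subseteq N[v]$. Let $f$ send $u$ to $v$ and fix all other vertices. Then $x\preceq f(x)$ for all $x$. Since $X$ is undirected,
\begin{equation}
x'\in N[x]\ \Longrightarrow\ f(x')\in N[x]\cap N[f(x)]. \label{eq:fold}
\end{equation}
Let $W'_t$ and $W'$ be the corresponding sets for $X-u$, with the restricted preorder.

\pt{I. If $x\neq u$ and $(x,y)\in W_t$, then $(x,f(y))\in W'_t$.} We use induction on $t$. The case $x=y$ is clear. Otherwise $x\preceq y\preceq f(y)$. For $x'\in N[x]\setminus\{u\}$, choose $y'\in N[y]$ with $(x',y')\in W_{t-1}$. Then $f(y')\in N[f(y)]$ and $(x',f(y'))\in W'_{t-1}$, as required.

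\pt{II. If $(f(x),y)\in W'_t$, then $(x,y)\in W_{t+1}$.} Again we use induction on $t$. If $f(x)=y$, then $x=y$ or $(x,y)=(u,v)$, so $(x,y)\in W_1$. Otherwise $x\preceq f(x)\preceq y$. For $x'\in N[x]$ we have $f(x')\in N[f(x)]$, so some $y'\in N[y]$ satisfies $(f(x'),y')\in W'_{t-1}$. Hence $(x',y')\in W_t$.

\pt{III. The induction step.} Let $(x,y)\in W$ with $x\neq y$, and let $x'\in N[x]$. By (\ref{eq:fold}), $f(x')\in N[x]$, so $(f(x'),y')\in W$ for some $y'\in N[y]$. Part I gives $(f(x'),f(y'))\in W'=W'_{2|X|-4}$. Part II then gives $(x',f(y'))\in W_{2|X|-3}$. Finally $f(y')\in N[y]$ by (\ref{eq:fold}). Thus $(x,y)\in W_{2|X|-2}$.
\end{proof}

To apply the lemma we describe what the team can achieve in one move. A \emph{formation} $p$ records the numbers of early and of late accomplices on each vertex. Let $M(r,p)$ be the set of vertices in $N[r]$ that are within distance $1$ of an accomplice. Let $\kappa(c,p)$ be the number of early accomplices on $c$ plus the number of late accomplices in $N[c]$.

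\begin{lemma}
\label{lem:team}Suppose a team move begins at a noncapture state with $C_m$ at $c$, $R$ at $r$ and formation $p$. Put $M=M(r,p)$.

\begin{enumerate}
\item If $M\not\subseteq\{c\}$, the team can bring about a surrender during this team move.

\item If $M\subseteq\{c\}$, a capture can occur during this team move only by $R$ stepping on $c$. If $M=\emptyset$, such a capture is pure. If $M=\{c\}$, the largest number of captors the team can arrange is $1+\kappa(c,p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If some accomplice is adjacent to $r$, he moves there while the others stay. Otherwise take $w\in M\setminus\{c\}$, which is unoccupied. The robber and one accomplice move to $w$, and the others stay.

2. A capture takes place in $N[r]$, and in $M$ if it involves an accomplice. Hence it takes place at $c$. The accomplices who can be on $c$ when $R$ moves are those counted by $\kappa(c,p)$.
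\end{proof}

Let $X$ be the graph of all pairs $(u,p)$, where $u\in V$ and $p$ is a formation. We put $(u',p')\in N[(u,p)]$ if $u'\in N[u]$ and the accomplices can pass from $p$ to $p'$ with one move each. This graph is undirected. If $|V|\leq n$, then
\begin{equation}
|X|\leq n\cdot\min\left\{n^{k},\binom{2n+k-1}{k}\right\}. \label{eq:X}
\end{equation}

\begin{proposition}
\label{prop:force}Let $1\leq j\leq N$. If $C_m$ can force a $j$-capture from $s$, then he can force one within $2|X|\leq2|V|^{N-1}$ rounds.
\end{proposition}

\begin{proof}
For $j=N$ see Proposition \ref{prop:any} in the Appendix. Let $j\leq N-1$. Define $(r,p)\preceq(c,p')$ to mean that $p=p'$ and one of the following holds:
\[
r=c;\qquad M(r,p)=\emptyset;\qquad M(r,p)=\{c\}\text{ and }\kappa(c,p)<j.
\]
The key point is that this relation is transitive. Suppose $(r,p)\preceq(c,p)\preceq(d,p)$ with $r\neq c$ and $c\neq d$. If $M(r,p)=\{c\}$, then $c$ is within distance $1$ of an accomplice. Hence $c\in M(c,p)\subseteq\{d\}$, a contradiction. Therefore $M(r,p)=\emptyset$ and $(r,p)\preceq(d,p)$.

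Represent a noncapture state at the start of a team move by $x=(r,p)$ and $y=(c,p)$. By Lemma \ref{lem:team}, $x\preceq y$ iff every capture that can occur during this team move is a $j$-capture.

Suppose $C_m$ can force a $j$-capture by his $t$-th next move. We show by induction on $t$ that $(x,y)\in W$. Certainly $x\preceq y$. Let $x'=(r',p')\in N[x]$. If $r'\in N[c]$, take $y'=x'$. Otherwise the team can move to $x'$ without a capture, and the winning reply $c'$ of $C_m$ does not capture either. By induction $(x',y')\in W$ for $y'=(c',p')$. In both cases $y'\in N[y]$, so $(x,y)\in W$.

Conversely, suppose $(x,y)\in W_t$. A capture during the team move is a $j$-capture. If the team reaches $x'=(r',p')$ without capture, then $C_m$ moves to a vertex $c'$ with $(x',(c',p'))\in W_{t-1}$. If $c'=r'$ this is a pure capture, and otherwise he continues in the same way. So he forces a $j$-capture by his $t$-th move.

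From $s$, let $C_m$ follow any winning strategy until he has made one move. By Lemma \ref{lem:fold} he needs at most $2|X|-2$ further moves.
\end{proof}

In optimal play $C_m$ may trade time against share. The next proposition shows that this costs at most a factor $2N$.

\begin{proposition}
\label{prop:upper}For all $\gamma$ and $\varepsilon$, if $v_m(s_0)>0$, then every optimal play of $\Gamma_N^m(G|s_0,\gamma,\varepsilon)$ ends within $4N|X|$ rounds.
\end{proposition}

\begin{proof}
Put $B=2|X|$. Let $w_j=\frac{1-\varepsilon}{j}$ for $j\leq N-2$, let $w_{N-1}=\frac1{N-1}$ and let $w_N=\frac{\varepsilon}{N-2}$. Since $\varepsilon\leq\frac1{N-1}$, we have $w_1\geq\dots\geq w_N$, and the share of a cop who is not a captor lies in $[w_N,w_{N-1}]$.

Consider a noncapture state $s$ with $C_m$ to move and $v_m(s)>0$. Let $j=j(s)$ be least such that $C_m$ can force a $j$-capture. We claim that
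\begin{equation}
\gamma^{NB}w_j\leq v_m(s)\leq w_j. \label{eq:band}
\end{equation}
The left inequality follows from Proposition \ref{prop:force}. The right one is clear for $j=1$. For $2\leq j\leq N-1$ it holds because the team can prevent every $(j-1)$-capture. For $j=N$, the team follows a strategy that prevents own captures, except that it surrenders as soon as part 1 of Lemma \ref{lem:team} applies. Then every capture is a surrender, which gives share $w_N$.

Let $s^1,\dots,s^\ell$ be the states of an optimal play at which $C_m$ moves. If $i<i'$ and $j(s^i)=j(s^{i'})$, then (\ref{eq:opt}) and (\ref{eq:band}) give $\gamma^{N(i'-i)}\geq\gamma^{NB}$, so $i'-i\leq B$. Hence $\ell\leq N(B+1)$, and the play ends within $\ell+1\leq4N|X|$ rounds.
\end{proof}

\subsection{Case: $c(G)=1$ (lower bounds)\label{sec:lower}}

We first show that one cop can compel the accomplices to obey a prescribed list of constraints. Then we choose constraints that make them count.

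\subsubsection{Guard systems and their graphs}

\begin{definition}
A \emph{guard system} consists of an undirected graph $H$, not necessarily connected, carrying $k$ guards; a finite directed graph with node set $Q$, in which every node has an outgoing arc; a family $\mathcal{Y}$ of nonempty subsets of $V(H)$, called \emph{tests}; and, for each $q\in Q$, a subfamily $\mathcal{Y}_q\subseteq\mathcal{Y}$ that includes $k$ pairwise disjoint tests.
\end{definition}

A position $(q,g)$ consists of a node and the locations of the guards. It is \emph{failed} if some test in $\mathcal{Y}_q$ contains no guard. In one step an \emph{inspector} chooses an arc $q\to q'$, and then each guard stays or follows an edge of $H$. Let $T(q,g)\leq\infty$ be the least number of steps within which the inspector can force a failed position. Thus $T=0$ at failed positions, and elsewhere
\[
T(q,g)=1+\min_{q'}\max_{g'}T(q',g').
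\]

We associate a graph $G$ with the system. Its vertices are those of $H$, the nodes of $Q$, and the following.

\begin{enumerate}
\item A set $Z$ of \emph{exits}. Each exit $z$ comes with sets $Y_z\subseteq V(H)$ and $Q_z\subseteq Q$. Each test $Y$ has two \emph{test exits}, with $Y_z=Y$ and $Q_z=\{q:Y\in\mathcal{Y}_q\}$. Each node $q$ has two exits called its \emph{refuges}, with $Y_z=V(H)$ and $Q_z=\{q\}$.

\item Six further vertices $z^*,a_z,a'_z,a^*_z,b_z,b^*_z$ for each exit $z$.

\item A \emph{command} $c_x$ for each $x$ that is a node or a test exit.

\item Three vertices $u_1,u_2,u_3$.
\end{enumerate}

\noindent A node $x$ is \emph{legal} at $q$ if $q\to x$ is an arc. A test exit $x$ is \emph{legal} at $q$ if $q\in Q_x$. The edges of $G$ are the following, where $z$ ranges over all exits.

\begin{description}
\item[E1.] The edges of $H$, all pairs of nodes, and all pairs of commands.

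\item[E2.] The command $c_x$ is joined to every vertex of $Q\cup Z$, except for $x$ itself and the refuges of those nodes at which $x$ is not legal.

\item[E3.] The vertices $z$ and $z^*$ are joined to each other, to $a_z,a'_z$ and to all of $Q_z$. The vertex $z^*$ is joined to all commands. The vertex $b_z$ is joined to $a_z,a'_z$ and to all of $Y_z$.

\item[E4.] The vertex $a^*_z$ is joined to $a_z,a'_z,b_z$, and $b^*_z$ is joined to $b_z$ and to all of $Y_z$. The vertex $u_1$ is joined to all commands and to $z^*,a_z,a'_z,a^*_z$. The vertex $u_2$ is joined to $u_1,u_3,a^*_z,b_z,b^*_z$. The vertex $u_3$ is joined to $b^*_z$ and to all of $V(H)$.
\end{description}

\noindent Counting vertices gives
\begin{equation}
|V(G)|=|V(H)|+16|Q|+16|\mathcal{Y}|+3. \label{eq:size}
\end{equation}

The idea is that $C_m$ uses commands to drive $R$ through $Q$. He may also drive $R$ to a test exit $z$ and trap him from $z^*$. An accomplice can then arrive in time along the route $Y_z,b_z,a_z$, but only if he is ready. Each exit is doubled so that leaving $H$ in advance does not help. The edges E4 serve only to make $G$ cop-win.

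\begin{lemma}
The graph $G$ is connected and cop-win.
\end{lemma}

\begin{proof}
Fix a test exit $x$ and delete vertices in the following order, each column being carried out for all $z$.
\[
\begin{array}{l|c|c|c|c|c|c}
\text{delete} & z & \text{nodes} & \text{commands},\ z^* & a_z,\ a'_z & u_1,\ a^*_z & b_z\\\hline
\text{dominated by} & z^* & c_x & u_1 & a^*_z & u_2 & b^*_z
\end{array}
\]
By E1--E4, each vertex is dominated as indicated in the graph that remains at the time. We are left with $V(H)$, the vertices $b^*_z$, $u_2$ and $u_3$, and $u_3$ is adjacent to all the others.
\end{proof}

Define
\[
D=V(H)\cup\{u_3\}\cup\{b_z,b^*_z:z\in Z\},\qquad D^+=D\cup\{u_2\}\cup\{a_z,a'_z,a^*_z:z\in Z\}.
\]
One move from $V(H)$ ends in $D$, and one move from $D$ ends in $D^+$.

\begin{lemma}
\label{lem:facts}Let $q$ be a node and $z$ an exit.

\begin{enumerate}
\item[(a)] If $x$ is legal at $q$, then $N[q]\setminus N[c_x]=\{x\}$.

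\item[(b)] If $w\neq q$ is not of the form $c_x$ with $x$ legal at $q$, then some refuge of $q$ lies outside $N[w]$.

\item[(c)] Every vertex of $D$ is at distance at least $3$ from $q$.

\item[(d)] Every vertex of $D\setminus(Y_z\cup\{b_z,b^*_z\})$ is at distance at least $4$ from $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $N[q]$ consists of all nodes, all commands except $c_q$, and the vertices $y,y^*$ for the exits $y$ with $q\in Q_y$. This gives (a). It also gives (c), since $N[q]\cap D^+=\emptyset$.

In (b), a command $w$ misses both refuges of $q$ by E2. Any other $w\neq q$ misses at least one, because the closed neighborhoods of the two refuges meet only in $q$ and in commands.

For (d), note that $N[z]$ consists of $z,z^*,a_z,a'_z$ and some nodes and commands. Nodes and commands have no neighbor in $D^+$. Hence the only vertices of $D^+$ within distance $2$ of $z$ are $a_z,a'_z,a^*_z,b_z$. Their closed neighborhoods meet $D$ only in $Y_z\cup\{b_z,b^*_z\}$.
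\end{proof}

In the \emph{standard state} $s(q,g)$, the robber is at $q$, the accomplices are at the locations $g$ in $H$, and $C_m$ is at $c_q$ and has the move. A move to $c_{q'}$, where $q\to q'$ is an arc, is called \emph{steering}.

\begin{proposition}
\label{prop:sim}Let the game start at $s(q,g)$ and put $T=T(q,g)$.

\begin{enumerate}
\item By moving to $c_z$, for any test exit $z$ legal at $q$, the cop $C_m$ can force some capture by his third move.

\item If $T<\infty$, he can force a pure capture by his $(T+3)$-rd move.

\item If $T>0$ and his first move is not steering, the team can force a surrender.

\item The team has a strategy under which every capture before the $(T+3)$-rd move of $C_m$ is a surrender. For $T=\infty$ this applies to all captures.
\end{enumerate}
\end{proposition}

\begin{proof}
1. After the move to $c_z$, Lemma \ref{lem:facts}(a) shows that $R$ must go to $z$ or be captured by the next move of $C_m$. If $R$ goes to $z$, then $C_m$ moves to $z^*$. Since $N[z]\subseteq N[z^*]$, capture occurs by his third move. We call this \emph{inspecting} $z$.

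Inspection also works if the accomplices start anywhere in $D$. If none of them starts in $Y_z\cup\{b_z,b^*_z\}$, the capture is pure. Indeed, by Lemma \ref{lem:facts}(c),(d), both team moves begin with all accomplices at distance at least $3$ from $R$.

\smallskip 2. We use induction on $T$. If $T=0$, then $C_m$ inspects an exit of a test in $\mathcal{Y}_q$ that contains no guard. If $T>0$, he steers to a node $q'$ that is optimal for the inspector. By Lemma \ref{lem:facts}(a),(c), the robber goes to $q'$ or suffers a pure capture by the next move of $C_m$. If all accomplices remain in $H$, the new state is $s(q',g')$ with $T(q',g')\leq T-1$, and induction applies.

Otherwise $h\geq1$ accomplices are in $D\setminus V(H)$. At least $h$ of the $k$ disjoint tests in $\mathcal{Y}_{q'}$ are then empty of accomplices, and these tests have at least $2h$ exits. The sets $\{b_z,b^*_z\}$ are pairwise disjoint. Hence one of these exits has no accomplice in $Y_z\cup\{b_z,b^*_z\}$. Inspecting it gives a pure capture by move $4\leq T+3$.

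\smallskip 3. Let $C_m$ move to $w$. Then $w\neq q$, since $c_q$ is not adjacent to $q$. There is an exit $z\in N[q]\setminus N[w]$ with an accomplice in $Y_z$. If $w$ is the command of a legal test exit, take that exit; its test contains a guard because $T>0$. Otherwise take a refuge given by Lemma \ref{lem:facts}(b).

The robber moves to $z$ and that accomplice moves to $b_z$, while the others stay. The next move of $C_m$ cannot capture and occupies at most one of $a_z,a'_z$. Now Lemma \ref{lem:team} gives a surrender.

\smallskip 4. While the position is not failed, the team answers a move that is not steering as in part 3. It answers steering to $q'$ by moving $R$ to $q'$ and moving the accomplices as optimal guards. Thus a failed position is reached only after at least $T$ moves of $C_m$.

If one is reached, let $C_m$ next move to $w$. The robber moves to a vertex of $Q\cup Z$ outside $N[w]$, which exists by Lemma \ref{lem:facts}(a),(b). Apart from this, the team stays in place. Hence $C_m$ needs at least three moves from the failed position.
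\end{proof}

\subsubsection{A counter}

For an integer $\beta\geq2$, a \emph{track of base $\beta$} is the following graph on $4\beta$ vertices. Its layers $0$, $1$ and $2$ consist of the vertices $(0,d)$, $(1,d,f)$ and $(2,d)$, where $d\in\mathbb{Z}_\beta$ is the \emph{digit} and $f\in\{0,1\}$ is the \emph{flag}. Its edges are
\[
(0,d)\sim(1,d,f),\qquad(1,d,f)\sim(2,d+f),\qquad(2,d)\sim(0,d).
\]
A guard who visits layers $0,1,2,0$ in this order chooses a flag and adds it to his digit. A guard who remains in layer $0$ keeps his digit.

We shall place each guard in his own component of $H$. A test can then express any disjunction of conditions, each of which concerns the location of one guard.

\begin{lemma}
\label{lem:counter}For $k\geq1$ and $\beta\geq2$ there is a guard system with $|V(H)|=4k\beta$, $|Q|=\beta+2$ and $|\mathcal{Y}|\leq5k$, which has a position with $T=(\beta+2)(\beta^k-1)\geq\beta^{k+1}$.
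\end{lemma}

\begin{proof}
Let $H$ consist of $k$ tracks, and write $d_i,f_i$ for the digit and flag of guard $i$. The directed graph is the cycle $q_0\to q_1\to\dots\to q_{\beta+1}\to q_0$. We use $3k$ tests to require every guard to be in layer $1$ at $q_1$, in layer $2$ at $q_2$, and in layer $0$ at all other nodes. This gives each node $k$ disjoint tests.

At $q_1$ we also require $f_1=1$ and, for each $i<k$,
\[
f_{i+1}=1\iff(d_i=\beta-1\text{ and }f_i=1).
\]
Each equivalence takes two tests. At $q_0$ one more test requires that some $d_i$ differ from $\beta-1$. In total there are at most $5k$ tests.

Start at $q_0$ with every guard at $(0,0)$. The flags obey the carry rule for addition. So the only way to pass the layer and flag tests is to increase $\sum_i d_i\beta^{i-1}$ by one in each traversal of the cycle. If the guards do so, they first fail after $\beta^k-1$ traversals. The final inequality follows from $2\beta^k\geq\beta+2$.
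\end{proof}

\begin{theorem}
\label{thm:length}Let $N\geq3$, $1\leq m\leq N-1$ and $n\geq100N$. Let $\varepsilon\in[0,\frac1{N-1}]$ with $\varepsilon<\frac12$. Let $L$ be the largest number of rounds in an optimal play of $\Gamma_N^m(G|s_0,\gamma,\varepsilon)$, over all $G$ with at most $n$ vertices, all $\gamma\in(0,1)$ and all $s_0$ with $v_m(s_0)>0$. Then
\[
\left(\frac{n}{75N}\right)^{N-1}\leq L\leq\left(\frac{34n}{N}\right)^{N-1}.
\]
The lower bound is achieved on a cop-win graph, from a state at which $C_m$ can force some capture within three moves. It holds for every $\gamma$ if $\varepsilon=0$, and otherwise for all $\gamma$ sufficiently close to $1$, depending on $n$, $N$ and $\varepsilon$.
\end{theorem}

\begin{proof}
We prove the two bounds in turn.

\pt{I. Upper bound.} Since $N/3\leq k\leq n/100$,
\[
\binom{2n+k-1}{k}\leq\left(\frac{e(2n+k)}{k}\right)^k\leq\left(\frac{17n}{N}\right)^{N-2}.
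\]
Proposition \ref{prop:upper} and (\ref{eq:X}) give $L\leq\frac{4N^2}{17}(17n/N)^{N-1}$, and $\frac{4N^2}{17}\leq2^{N-1}$.

\pt{II. Lower bound.} Take $\beta=\lfloor n/(50N)\rfloor$, so that $\beta\geq2$ and $\beta\geq n/(75N)$. By (\ref{eq:size}), the graph of the system in Lemma \ref{lem:counter} has at most
\[
4k\beta+16(\beta+2)+80k+3\leq7N\beta+80N\leq n
\]
vertices. Let $s_0$ be the standard state of the starting position. The $(T+3)$-rd move of $C_m$ is made at turn $t^*=N(T+2)+1$.

No share exceeds $1-\varepsilon$, and a surrender gives $C_m$ the share $\frac{\varepsilon}{N-2}<1-\varepsilon$. Assume that
\[
(1-\varepsilon)\gamma^{t^*}>\frac{\varepsilon}{N-2},
\]
which holds if $\varepsilon=0$ or $\gamma$ is close to $1$. Parts 2 and 4 of Proposition \ref{prop:sim} then show that $v_m(s_0)=(1-\varepsilon)\gamma^{t^*}$ and that the strategies given there are optimal. Their play ends in a pure capture with payoff $v_m(s_0)$, hence at turn $t^*$. It lasts $T+3>\beta^{N-1}$ rounds.
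\end{proof}

\begin{remark}
\normalfont When $\gamma$ is close to $1$, the value $(1-\varepsilon)\gamma^{t^*}$ exceeds every share other than $1-\varepsilon$. Then \emph{every} optimal play in the example ends at turn $t^*$.

For $\varepsilon>0$ the restriction on $\gamma$ is necessary. By Proposition \ref{prop:any}, a positive value is at least $\frac{\varepsilon}{N-2}\gamma^{2nN}$. So optimal play lasts at most $2nN+\log\frac{N-2}{\varepsilon}\big/\log\frac1\gamma$ turns.
\end{remark}

\subsection{Case: $c(G)=1$ and $\varepsilon=0$ (complexity)\label{sec:hard}}

Call a noncapture state \emph{conflicting} if no move at it is optimal in all of $\Gamma_N^1,\dots,\Gamma_N^N$. At such a state the components of a trigger strategy cannot agree. The classification in \cite{KKpos} describes the games in which no reachable state is conflicting. We now consider the problem of recognizing the conflicting states.

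\begin{theorem}
\label{thm:hard}Fix a rational $\gamma\in(0,1)$ and let $\varepsilon=0$. Given $G$, $N$, $m$ and a noncapture state $s$, each of the following questions is EXPTIME-complete, even if $G$ is required to be cop-win.

\begin{enumerate}
\item[(A)] Is $v_m(s)>0$, i.e., can $C_m$ force an own capture from $s$?

\item[(B)] Is $s$ conflicting?

\item[(C)] Does every pure NE of $\Gamma_N(G|s,\gamma,0)$ end in capture?
\end{enumerate}
\end{theorem}

\begin{proof}
We prove membership and then give one reduction for all three questions.

\pt{I. Membership.} A positional strategy that forces capture does so before any state is repeated. Hence $N|V|^N$ steps of backward induction compute all the values $v_i$ exactly, in exponential time. This settles (A) and (B).

A pure NE without capture exists iff there is an infinite play from $s$ on which each cop $C_i$ has $v_i=0$ whenever he has the move. The condition is necessary, since otherwise $C_i$ gains by switching to an optimal strategy of $\Gamma_N^i$. It is sufficient, since the robber already has his best payoff, and the others can hold the first deviating cop to zero. The condition is checked by a search in the state graph.

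\pt{II. The reduction.} We use the following game of Stockmeyer and Chandra \cite{SC}, in the form stated in \cite[Section 3]{Ki15}. Players $A$ and $B$ own disjoint sets of Boolean variables with given initial values. They move alternately, each changing at most one of his own variables. Player $A$ wins iff a given formula $\varphi$ in conjunctive normal form ever becomes true. Deciding whether $A$ wins is EXPTIME-complete. We may assume that $\varphi$ is initially false.

Let $H$ have one track of base $2$ for each variable, whose guard stores the value as his digit. Add a clique with one vertex for each clause; its guard is the \emph{pointer}. Let $N$ be the number of guards plus two.

The directed graph has two main nodes $q_A$ and $q_B$. For each choice of $A$, namely one of his variables or a pass, there is a path of three arcs from $q_A$ to $q_B$. There is also one path of three arcs from $q_B$ to $q_A$. These paths have disjoint interiors. The tests impose the following requirements.

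\begin{enumerate}
\item At every node the pointer is in his clique. The other guards are in layer $0$ at $q_A$ and $q_B$, and in layers $1$ and $2$ at the first and second inner node of every path, respectively.

\item At the first inner node of a path from $q_A$, the chosen variable, if any, has flag $1$. All other flags are $0$.

\item At the first inner node of the path from $q_B$, the variables of $A$ have flag $0$. Of any two variables of $B$, at least one has flag $0$.

\item At $q_A$ and $q_B$, for each clause and each literal in it, the pointer is not on that clause or the literal is false.
\end{enumerate}

\noindent Thus the inspector makes the moves of $A$ and the guards make those of $B$. The pointer can reach any clause in one move, so requirement 4 can be met iff $\varphi$ is false. The initial position, with the pointer on a false clause, therefore has $T>0$, and $T<\infty$ iff $A$ wins.

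Let $s$ be its standard state in the associated cop-win graph, which has polynomial size. Fix a test exit $z$ that is legal at the robber's node. We show that each of (A), (B), (C) has answer yes iff $T<\infty$.

\pt{III. Question (A).} This follows from parts 2 and 4 of Proposition \ref{prop:sim}.

\pt{IV. Question (B).} During the first two team moves the accomplices remain in $D^+$, which is disjoint from $Q\cup Z$. By Lemma \ref{lem:facts}(a),(b), the robber can answer any first move of $C_m$ with a vertex of $Q\cup Z$ outside the closed neighborhood of $C_m$, and then stay there. So even cooperating cops cannot force capture before the third move of $C_m$. By part 1 of Proposition \ref{prop:sim}, the move to $c_z$ is CR-optimal.

After a steering move the robber goes to a node. He can then answer the second move of $C_m$ in the same way, and so survives the third. Hence no steering move is CR-optimal.

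If $T<\infty$, then $v_m(s)>0$. By part 3 of Proposition \ref{prop:sim}, only steering moves can be optimal in $\Gamma_N^m$. Thus $s$ is conflicting.

If $T=\infty$, then $v_m(s)=0$ and every move of $C_m$ is optimal in $\Gamma_N^m$. The move to $c_z$ is also optimal in $\Gamma_N^i$ for each accomplice $C_i$. Indeed, it lets $R$ step on $c_z$ while $C_i$ is still in $D$, which holds $C_i$ to zero. Thus this move is optimal in all auxiliary games, and $s$ is not conflicting.

\pt{V. Question (C).} If $T<\infty$, then every NE pays $C_m$ at least $v_m(s)>0$, so every pure NE ends in capture.

If $T=\infty$, consider the play in which all tokens stay in place forever. At the turns of $C_m$ we have $v_m=0$. At the turn of an accomplice $C_i$ we have $v_i=0$: his move ends in $D$, and both $R$ and $C_m$ can move to $c_z$ before he moves again. By Part I there is a pure NE without capture.
\end{proof}

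\section{Conclusion}

We have compared two goals of a single cop who plays against all the other tokens. The table summarizes the outcome, for graphs with at most $n$ vertices and $N\geq3$ players.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Goal of $C_m$ & Rounds needed ($N$ fixed) & Deciding it ($N$ in the input)\\\hline
Capture by any cop & at most $2n$ & polynomial time\\\hline
Own capture & $\Theta(n^{N-1})$ in the worst case & EXPTIME-complete\\\hline
\end{tabular}
\caption{The two goals. The second row also holds within cop-win graphs.}
\end{table}

The condition $c(G|s)=1$ concerns the first row, whereas the auxiliary games with $\varepsilon=0$ concern the second. This limits the approach of \cite{KKpos} in two ways.

\begin{enumerate}
\item Neither the state cop number nor the CR capture time controls the length of the auxiliary games. In our examples the former is $1$ and the latter is at most three rounds. Yet one accomplice already makes the length quadratic in $n$, and for $N=\lfloor n/100\rfloor$ it is $2^{\Theta(n)}$.

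\item The games without reachable conflicting states have a complete classification, but for $\varepsilon=0$ and unbounded $N$ no polynomial-time test recognizes an individual conflicting state. This conclusion is unconditional, since $\mathrm{P}\neq\mathrm{EXPTIME}$.
\end{enumerate}

For $\varepsilon>0$ on a cop-win graph every cop has positive value, so all pure NE end in capture. We have not determined the complexity of recognizing conflicting states in that case.

\appendix

\section{Appendix}

Here we show that the accomplices hardly matter when any capture will do. The proof uses only Lemma \ref{lem:fold}.

\begin{proposition}
\label{prop:any}If $C_m$ can force a capture from $s$, then he can force one within $2|V|$ rounds. Whether he can do so, and hence whether $c(G|s)=1$, is decidable in time polynomial in $|V|$ and $N$.
\end{proposition}

\begin{proof}
Call a pair $(c,r)$ of distinct vertices \emph{safe} if, in the ordinary one-cop game, a robber at $r$ can forever evade a cop who is at $c$ and moves first. Apply Lemma \ref{lem:fold} to $G$, with the preorder that relates all pairs. It shows that the safe pairs can be computed in polynomial time, and that from any other pair the cop wins within $2|V|-1$ moves.

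In the state $s$, let $C_m$ be at $c_0$ and $R$ at $r$. Call a cop \emph{pending} if he moves before the robber's next turn. Let $U=N[c_0]$ if $C_m$ is pending, and $U=\{c_0\}$ otherwise. Let $O$ be the set of locations of the accomplices who are not pending. Call $s$ \emph{open} if $r\notin U$ and, for every $c\in U$, some $r'\in N[r]\setminus O$ makes $(c,r')$ safe. This condition can be checked in polynomial time.

\pt{Case A: $s$ is not open.} If $r\in U$, then $C_m$ captures with his next move, unless a capture occurs earlier. Otherwise he can be at a vertex $c\in U$ such that every move of $R$ is a capture or leads to a pair that is not safe. He then ignores the accomplices and plays the one-cop game. Capture occurs by his $2|V|$-th move.

\pt{Case B: $s$ is open.} Each pending accomplice ends his turn outside $N[r]$ if he can. Otherwise he stays at his vertex $p$, which satisfies $N[p]\subseteq N[r]$. No capture occurs before the robber's turn. Let $C_m$ then be at $c\in U$, and choose $r'$ as in the definition. If $r'$ carries no accomplice, $R$ moves there.

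Otherwise $r'$ carries a pending accomplice, so $N[r']\subseteq N[r]$. We claim that $(c,r)$ is safe. The vertex $c$ is not adjacent to $r$, since a cop could otherwise win from $(c,r')$ by moving to $r$. Moreover, every reply available to a robber at $r'$ is available at $r$. This proves the claim, and $R$ stays at $r$.

In both cases $C_m$ and $R$ now form a safe pair and all cops are pending, so the new state is open. Repeating this, the team avoids capture forever.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGHK} A. Bonato, P. Golovach, G. Hahn and J. Kratochv\'{\i}l, The capture time of a graph, \emph{Discrete Math.} 309 (2009), 5588--5595.

\bibitem{BEUW} S. Brandt, Y. Emek, J. Uitto and R. Wattenhofer, A tight lower bound for the capture time of the Cops and Robbers game, \emph{Theoret. Comput. Sci.} 839 (2020), 143--163.

\bibitem{FV} J. Filar and K. Vrieze, \emph{Competitive Markov Decision Processes}, Springer, 1997.

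\bibitem{FGT} F. V. Fomin, P. A. Golovach and D. M. Thilikos, Can Romeo and Juliet meet? Or rendezvous games with adversaries on graphs, arXiv:2102.13409.

\bibitem{Ga} T. Gaven\v{c}iak, Cop-win graphs with maximum capture-time, \emph{Discrete Math.} 310 (2010), 1557--1563.

\bibitem{GR} A. S. Goldstein and E. M. Reingold, The complexity of pursuit on a graph, \emph{Theoret. Comput. Sci.} 143 (1995), 93--112.

\bibitem{Ki15} W. B. Kinnersley, Cops and Robbers is EXPTIME-complete, \emph{J. Combin. Theory Ser. B} 111 (2015), 201--220; arXiv:1309.5405.

\bibitem{Ki18} W. B. Kinnersley, Bounds on the length of a game of Cops and Robbers, arXiv:1706.08379.

\bibitem{KK} G. Konstantinidis and Ath. Kehagias, Selfish cops and active robber: multi-player pursuit evasion on graphs, arXiv:1703.07695.

\bibitem{KKpos} G. Konstantinidis and Ath. Kehagias, On positionality of trigger strategies Nash equilibria in SCAR, arXiv:1910.12763.

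\bibitem{Ma} M. Mamino, On the computational complexity of a game of cops and robbers, arXiv:1202.6043.

\bibitem{NW} R. Nowakowski and P. Winkler, Vertex-to-vertex pursuit in a graph, \emph{Discrete Math.} 43 (1983), 235--239.

\bibitem{Qu} A. Quilliot, \emph{Jeux et points fixes sur les graphes}, Th\`ese de 3\`eme cycle, Universit\'e de Paris VI, 1978.

\bibitem{SC} L. J. Stockmeyer and A. K. Chandra, Provably difficult combinatorial games, \emph{SIAM J. Comput.} 8 (1979), 151--174.

\end{thebibliography}

\end{document}
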